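\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Bx}{\mathbf{x}}
\newcommand{\By}{\mathbf{y}}
\newcommand{\Bc}{\mathbf{c}}
\newcommand{\Be}{\mathbf{e}}
\newcommand{\Bs}{\mathbf{s}}
\newcommand{\Bg}{\mathbf{g}}
\newcommand{\Ba}{\boldsymbol{\alpha}}
\newcommand{\Bxi}{\boldsymbol{\xi}}
\newcommand{\Beta}{\boldsymbol{\eta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dA}{\,d\mathcal{A}}
\newcommand{\db}{\bar\partial}
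\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\sgn}{sgn}

\title{Cycle Reservoirs are Universal under Noise,\\ at a Logarithmic Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cycle reservoirs consist of rings of neurons, with one weight per ring and
binary input weights. They were proposed as a minimal architecture, they suit
physical implementation, and without noise they can imitate every linear
reservoir. Physical neurons are noisy, however, and under noise rings are known
to remember less than non-normal networks. We show that cycle reservoirs still
imitate every stable linear reservoir, for all readouts at once and with the
same noise per neuron, if the input power is raised by a factor that does not
depend on the accuracy. We also determine this factor. For targets whose
coupling has norm at most $\lambda$, its optimal value is exactly
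$\frac{\pi}{2}\sum_{l\ge0}\lambda^{2l}/(1+\lambda^2+\dots+\lambda^{2l})
\sim\frac\pi2\log\frac1{1-\lambda}$, and the whole noisy trajectory is
reproduced. With a single ring it is exactly $\frac\pi2/(1-\lambda^2)$. For
targets with $n$ neurons it is $(\pi^2/8+o(1))\log n$ if the target is passive
and has scalar input, and $\Theta(n)$ if the target may amplify.
\end{abstract}

\section{Introduction}

A reservoir computer feeds a time series to a fixed recurrent network and
trains only a static readout of the network state \citep{Jaeger,Maass}. Linear
dynamics with polynomial readouts already approximates every fading memory
filter \citep{GO}. This says little about how the network should be wired.
\citet{RT} found experimentally that very little structure is needed: a ring
with one common weight, and input weights that differ only in sign, competes
with randomly wired networks. Such Simple Cycle Reservoirs (SCR) are closely
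related to the delay loops used in hardware \citep{Appeltant}.

\citet{LFT} gave a theoretical explanation. Using unitary dilations, they proved
that every contractive linear reservoir is approximated by a complex SCR, or by
two or more rings with input weights $\pm1$. The original readout is kept, up to
a linear change of variables. \citet{FLT} then showed that one real ring
suffices. In this sense a general coupling matrix offers nothing that a ring
does not.

Both results assume noiseless states. A readout can then recover an arbitrarily
faint trace of the input, which is not possible in a device where each neuron
adds noise. With noise, the wiring is known to matter \citep{WLS}. \citet{GHS}
proved that, at unit input power, every normal coupling matrix has total Fisher
memory $1$, whereas a non-normal network of $n$ neurons can approach $n$. They
also bounded the Fisher memory at each lag by that of a delay line. Their work
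has motivated non-normal architectures \citep{Kerg,OP} and continues to be
extended \citep{Lee}. Every union of rings is normal. So in the physical setting
that motivates them, rings are strictly weaker than general networks.

Memory curves cannot tell us how much weaker, because they measure the recall of
one past input at a time. We therefore ask: \emph{how much extra input power do
noisy rings need in order to do everything that a given noisy linear reservoir
can do?} It is not evident that a finite amount is enough. We show that it
always is. For contractive targets the factor is logarithmic in the memory time,
and we compute it exactly. The architectures of \citet{LFT} also cease to be
equivalent: for memory time $L$, one ring pays a factor of order $L$, two rings
pay about $\sqrt L$, and $\log L$ rings pay a factor of order $\log L$.

Our construction follows the plan of \citet{LFT}: dilate, pass to cycles, and
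make the input weights binary. The main new ingredient is a dilation that
reproduces the noise as well as the signal. It is normal rather than unitary,
and it lives on the circles of radii $\lambda,\lambda^2,\lambda^3,\dots$

\section{The Setup}

\begin{definition}\label{def.res}
A \textbf{noisy linear reservoir} with $n$ neurons and $m$ input channels is a
pair $R=(W,V)$ of real matrices, where $W$ is $n\times n$ with spectral radius
$\rho(W)<1$, and $V\ne0$ is $n\times m$. An input stream
$\{\Bc_t\}_{t\in\mathbb Z_-}\subset\mathbb R^m$ with $\norm{\Bc_t}\le1$ drives
the system
\[
\Bx_t=W\Bx_{t-1}+V\Bc_t+\Bxi_t,
\]
where the $\Bxi_t$ are independent standard Gaussian vectors. The
\textbf{input power} is $E(R):=\max_j\norm{V\Be_j}^2$. We call $R$
\textbf{passive} if $\norm W\le1$.
\end{definition}

The state is $\Bx_t=\sum_{l\ge0}W^l(V\Bc_{t-l}+\Bxi_{t-l})$. It is Gaussian with
covariance
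\[
C:=\sum_{l\ge0}W^l(W^\top)^l\succeq I .
\]
Other noise levels and input bounds reduce to this case by rescaling the state
and $V$. This does not change the ratios of powers studied below.

\begin{definition}
A \textbf{Multi-Cycle Reservoir of order $k$} has coupling
$r_1P_1\oplus\dots\oplus r_kP_k$, where $r_i\in(0,1)$ and each $P_i$ is a
full-cycle permutation matrix. All its input weights equal $\pm a$ for a single
$a>0$. Order $1$ gives the SCR and order $2$ the Twin SCR.
\end{definition}

This is the architecture of \citet{LFT}, with the input scale $a$ of \citet{RT}.
With $N$ neurons its input power is $a^2N$. Hence noise cannot be averaged away
for free by adding copies of a reservoir.

\begin{definition}\label{def.sim}
Let $R$ and $R'$ have the same number of input channels, and let $\epsilon>0$.
\begin{enumerate}
\item $R'$ \textbf{$\epsilon$-simulates} $R$ if there is a randomized map (a
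Markov kernel) $K$ such that, for every input stream and every $t$, the laws of
$K(\Bx'_t)$ and $\Bx_t$ are within $\epsilon$ in total variation.
\item The simulation is \textbf{pathwise} if, in addition, there are a matrix
$A$, a centred stationary Gaussian sequence $\Beta_t$ independent of the noise
of $R'$ with $\E\norm{\Beta_t}^2\le\epsilon$, and a joint realization with the
noise of $R$, such that almost surely
\[
\norm{A\Bx_t'+\Beta_t-\Bx_t}\le\epsilon
\quad\text{for all $t$ and all input streams.}
\]
\item The \textbf{price} $\kappa(R)$ is the infimum of all $\kappa$ such that,
for every $\epsilon>0$, some Multi-Cycle Reservoir $R'$ with
$E(R')\le\kappa E(R)$ $\epsilon$-simulates $R$. Allowing only orders at most $k$
defines $\kappa_k(R)$.
\end{enumerate}
\end{definition}

The first notion is the comparison of statistical experiments of \citet{LeCam}.
It covers all tasks at once: for every readout $h$ of $R$, the readout $h\circ K$
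of $R'$ has the same output law up to $\epsilon$. Our lower bounds allow any $K$.
Our constructions use only a linear map followed by added Gaussian noise.

\subsection{Notation}

Norms are Euclidean norms and operator norms. We write $\D$ for the unit disc,
$\T$ for the unit circle, $\mathcal A$ for area measure with $\mathcal A(\D)=1$,
and $d\tau=(1-|z|^2)^{-2}d\mathcal A$ for hyperbolic area. The Hardy space is
$H^2$, and $H_n=1+\frac12+\dots+\frac1n$. The matrix $F$ is the nilpotent shift
$F\Be_j=\Be_{j+1}$. For a power series $p(z)=\sum_lp_lz^l$ with bounded
coefficients in $\mathbb C^m$, put
\[
J_R(p):=\Big\lVert C^{-1/2}\sum_{l\ge0}W^lVp_l\Big\rVert^2 .
\]
This is the quadratic form of the Fisher memory matrix of \citet{GHS}. For $m=1$
the \textbf{total Fisher memory} is $\sum_lJ_R(z^l)$.

\section{Summary of Main Results}

For $\lambda\in(0,1)$ let
\[
q:=\lambda^2,\qquad L:=\frac1{1-q},\qquad S_l:=1+q+\dots+q^l,\qquad
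\mathcal H(\lambda):=\sum_{l\ge0}\frac{q^l}{S_l}.
\]
The number $L$ is the memory time of a coupling of norm $\lambda$. Comparing the
series with $\int_1^Ldx/x$ gives $\log L\le\mathcal H(\lambda)\le1+\log L$.

\begin{theorem}\label{thm.A}
Let the suprema range over all noisy linear reservoirs with $\norm W\le\lambda$,
with any numbers of neurons and channels. Then
\[
\sup_R\kappa(R)=\frac\pi2\,\mathcal H(\lambda),\qquad
\sup_R\kappa_1(R)=\frac\pi2\,L,
\]
and for every $k\ge1$,
\[
\frac{L^{1/k}}{36\log(9L)}\le\sup_R\kappa_k(R)\le\frac\pi2\,kL^{1/k}.
\]
All the upper bounds hold with pathwise simulation.
\end{theorem}

For $\lambda=0.999$, for example, a single ring may need $785$ times the input
power of the target. With several rings a factor of $12$ is always enough.

The next two results remove the dependence on the memory time.

\begin{theorem}\label{thm.B}
Over all passive reservoirs with $n\ge2$ neurons and scalar input,
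\[
\frac{\pi^2}8H_{\lfloor n/2\rfloor}\le\sup_R\kappa(R)\le
\frac{\pi^2}8\big(\log n+\log\log n+O(1)\big).
\]
Moreover, the total Fisher memory of such a reservoir is at most $H_nE(R)$, with
equality for the delay line $(F,\Be_1)$.
\end{theorem}

\begin{theorem}\label{thm.C}
Over all noisy linear reservoirs with $n$ neurons, with any number of channels
and no bound on $\norm W$,
\[
n\le\sup_R\kappa(R)\le\pi e^2n .
\]
\end{theorem}

All upper bounds are proved along the route
\[
\text{noisy reservoir}\ \longrightarrow\ \text{spectral model on $\D$}\
\longrightarrow\ \text{sign processes}\ \longrightarrow\ \text{cycles}.
\]
Section~\ref{sec.dil} gives the first step and Section~\ref{sec.cyc} the other
two. Theorem~\ref{thm.A} is proved in Section~\ref{sec.A}. In
Section~\ref{sec.n} we confine the spectral model to a neighbourhood of the
eigenvalues of $W$ and obtain Theorems~\ref{thm.B} and~\ref{thm.C}.

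\section{Normal Dilation of Noisy Linear Reservoirs}\label{sec.dil}

We first replace $R$ by a continuum of uncoupled complex neurons.

\begin{definition}
A \textbf{spectral model} of $R$ consists of a finite positive measure $\mu$
with compact support in $\D$, a $d\times m$ matrix function $G$, and an
$n\times d$ matrix function $Y$, both with entries in $L^2(\mu)$, such that
\begin{equation}\label{eq.model}
\int z^lYG\,d\mu=W^lV\quad(l\ge0),\qquad\int YY^*d\mu\preceq C .
\end{equation}
The model is \textbf{exact} if
\begin{equation}\label{eq.exact}
\int z^lYY^*d\mu=W^lC\quad(l\ge0).
\end{equation}
\end{definition}

Informally, the neuron at $z$ has self-coupling $z$, input weight
$G(z)/\sqrt{1-|z|^2}$ and readout weight $Y(z)\sqrt{1-|z|^2}$.
Condition~\eqref{eq.model} says that the readout has the impulse response of $R$
and no more noise than $R$. Condition~\eqref{eq.exact} says that the noise has the
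same autocovariance.

The next theorem uses the function $G$ of the classical shift model of a
contraction \citep{SzNF}. The observation is that $C$ turns the Hardy norm of
that model into a weighted Bergman norm, which is given by a measure inside the
disc. Let $\sigma_r$ be the uniform probability measure on $|z|=r$, and set
\[
\mu_\lambda:=(1-q)\sum_{j\ge1}q^{j-1}\sigma_{\lambda^j}\quad(\lambda<1),
\qquad\mu_1:=\mathcal A .
\]
For $\lambda=1$ we have $S_l=l+1$.

\begin{theorem}\label{thm.dil}
Let $\norm W\le\lambda\le1$ and $\rho(W)<\lambda$. Put $T=W/\lambda$,
$D=(I-TT^\top)^{1/2}$, and
\[
G(z)=\sum_{l\ge0}(z/\lambda)^lD(T^\top)^lV,\qquad
Y(z)=\sum_{l\ge0}S_l\,(\bar z/\lambda)^lT^lD .
\]
Then \eqref{eq.model} and \eqref{eq.exact} hold with $\mu=\mu_\lambda$, and
\begin{equation}\label{eq.hardy}
\int\norm{G\Be_j}^2d\sigma_r\le\norm{V\Be_j}^2\qquad(0<r\le\lambda).
\end{equation}
In particular, for $\lambda<1$ this is an exact spectral model.
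\end{theorem}

\begin{proof}
Since $\rho(T)<1$, both series converge near the closed disc $|z|\le\lambda$.
Telescoping gives $\sum_{l\ge i}T^lD^2(T^\top)^l=T^i(T^\top)^i$. Take $i=0$, or
multiply by $q^i$ and sum over $i$, to get
\begin{equation}\label{eq.tel}
\sum_lT^lD^2(T^\top)^l=I,\qquad\sum_lS_lT^lD^2(T^\top)^l=C .
\end{equation}
The first identity and Parseval's formula give \eqref{eq.hardy}.

The functions $(z/\lambda)^l$ are orthogonal in $L^2(\mu_\lambda)$. For
$\lambda<1$ their squared norms are
\[
(1-q)\sum_{j\ge1}q^{(j-1)(l+1)}=\frac{1-q}{1-q^{l+1}}=\frac1{S_l},
\]
and the value $1/S_l$ is also correct for $\lambda=1$. Integrating term by term
and using \eqref{eq.tel},
\begin{align*}
\int z^lYG\,d\mu_\lambda&=\lambda^l\sum_uT^{l+u}D^2(T^\top)^uV=W^lV,\\
\int z^lYY^*d\mu_\lambda&=\lambda^l\sum_uS_uT^{l+u}D^2(T^\top)^u=W^lC .\qedhere
\end{align*}
\end{proof}

Models that need not be exact come from an inequality, by the factorization
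argument of \citet{Douglas}.

\begin{lemma}\label{lm.douglas}
Let $\mu$ be a finite positive measure with compact support in $\D$, and let $G$
have entries in $L^2(\mu)$. If $J_R(p)\le\int\norm{Gp}^2d\mu$ for all
polynomials $p$, then $(\mu,G,Y)$ is a spectral model of $R$ for some $Y$.
\end{lemma}

\begin{proof}
The map $Gp\mapsto C^{-1/2}\sum_lW^lVp_l$ is well defined and contractive, so it
extends to a contraction $L^2(\mu;\mathbb C^d)\to\mathbb C^n$. The extension has
the form $f\mapsto\int Y_0f\,d\mu$ with $\int Y_0Y_0^*d\mu\preceq I$. Take
$Y=C^{1/2}Y_0$.
\end{proof}

\section{From Normal to Cyclic State Coupling}\label{sec.cyc}

We now turn a spectral model into finitely many rings with binary input weights.
The binary weights cost the factor
\[
\gamma_1:=\frac{\pi^2}8,\qquad\gamma_m:=\frac\pi2\quad(m\ge2).
\]
The first constant comes from square waves. The second comes from taking signs of
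Gaussian variables, as in Grothendieck's inequality for positive semidefinite
matrices \citep{Grothendieck,Rietz}.

\begin{proposition}\label{prop.cyc}
Let $(\mu,G,Y)$ be a spectral model of $R$, and let $0<r_1<\dots<r_k<1$ with
$\mu$ supported in $|z|\le r_k$. Put $Z_1=\{|z|\le r_1\}$,
$Z_i=\{r_{i-1}<|z|\le r_i\}$ for $i>1$, and
\[
b_i=\max_j\int_{Z_i}\norm{G\Be_j}^2d\mu .
\]
For all $\epsilon>0$ and $E'>\gamma_m\sum_ib_i/(1-r_i^2)$, there is a
Multi-Cycle Reservoir $R'$ of order at most $k$ with $E(R')\le E'$ that
$\epsilon$-simulates $R$. If the model is exact, the simulation is pathwise.
\end{proposition}

\begin{proof}
Discard the $Z_i$ of measure zero. Increase the $b_i$ slightly so that the
numbers $E_i:=\gamma_mb_i/(1-r_i^2)$ are positive and rational, with
$\sum_iE_i\le E'$. Append to $G$ an $m\times m$ diagonal block that is constant
on each $Z_i$, and append $m$ zero columns to $Y$. This preserves
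\eqref{eq.model} and \eqref{eq.exact}, and lets us assume that
$\int_{Z_i}\norm{G\Be_j}^2d\mu=b_i$ for every $j$.

\emph{Step 1: moving the model to circles.}
For $z\in Z_i$ let $\varpi_z$ be harmonic measure on $\T$ at the point $z/r_i$,
which is a point mass if $|z|=r_i$. Then
\begin{equation}\label{eq.sweep}
\int(r_i\zeta)^l\,\varpi_z(d\zeta)=z^l\qquad(l\ge0).
\end{equation}
Let $\nu_i$ be the measure $\mu(dz)\varpi_z(d\zeta)$ on $Z_i\times\T$. We continue
to evaluate $G$ and $Y$ at $z$.

\emph{Step 2: signs.}
For each $i$ we construct a square integrable stationary sequence
$(\Ba_u,\Bs_u)_{u\in\mathbb Z}$ in $\mathbb R^n\times\{\pm1\}^m$ such that
\begin{equation}\label{eq.proc}
\E\,\Ba_0\Ba_l^\top=\Re\int\zeta^lYY^*d\nu_i,\qquad
\E\,\Ba_0\Bs_l^\top=\frac1{\sqrt{\gamma_mb_i}}\Re\int\zeta^lYG\,d\nu_i .
\end{equation}
Real parts are taken entrywise.

Suppose $m\ge2$, and let $X$ be the matrix obtained by stacking $Y$ on top of
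$G^*$. The kernel $(u,v)\mapsto\Re\int(\zeta^{-u}X)(\zeta^{-v}X)^*d\nu_i$ is
positive semidefinite and depends only on $v-u$. It is therefore the covariance
of a centred stationary Gaussian sequence $(\Ba_u,\Bg_u)$ in
$\mathbb R^n\times\mathbb R^m$. Every coordinate of $\Bg_u$ has variance $b_i$.
Let $\Bs_u=\sgn\Bg_u$. Centred jointly Gaussian variables satisfy
$\E[\alpha\sgn g]=\sqrt{2/\pi}\;\E[\alpha g]/\sqrt{\E g^2}$, and
\eqref{eq.proc} follows.

Suppose $m=1$. Draw $(z,\zeta)$ from the probability measure
$\norm G^2d\nu_i/b_i$, draw an independent uniform phase $\varphi$, and set
\[
\Bs_u=\sgn\Re(e^{\ii\varphi}\zeta^u),\qquad
\Ba'_u=\sqrt{2b_i}\,\Re\frac{e^{-\ii\varphi}\zeta^{-u}YG}{\norm G^2}.
\]
This sequence is stationary. The average of $e^{-\ii\varphi}\Bs_l$ over $\varphi$
is $\frac2\pi\zeta^l$, which gives the second identity of \eqref{eq.proc} for
$\Ba'$. Also $\E\,\Ba'_0\Ba_l'^\top=\Re\int\zeta^lY\Pi Y^*d\nu_i$, where $\Pi(z)$
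is the orthogonal projection onto the span of $G(z)$. We obtain $\Ba$ by adding to
$\Ba'$ an independent centred stationary Gaussian sequence with covariances
$\Re\int\zeta^lY(I-\Pi)Y^*d\nu_i$.

\emph{Step 3: closing the rings.}
Take positive integers $M,Q$ such that all $QE_i$ are integers. For each $i$,
concatenate $QE_i$ independent copies of $(\Ba_u,\Bs_u)_{1\le u\le M}$, and index
the result by $u\in\mathbb Z/N_i\mathbb Z$, where $N_i=MQE_i$. The $i$-th ring has
coupling $r_iP_i$, with $(P_i\Bx)_u=x_{u+1}$. Its neuron $u$ has input weights
$a\Bs_u^\top$, where $a=(MQ)^{-1/2}$. The corresponding column of the matrix $A$ is
$\sqrt{(1-r_i^2)/N_i}\;\Ba_u$.

The resulting reservoir $R'=(W',V')$ has input power $\sum_iE_i\le E'$ and noise
covariance $C'=\bigoplus_i(1-r_i^2)^{-1}I$. Hence
\begin{align*}
AW'^lV'&=\sum_ir_i^l\sqrt{\gamma_mb_i}\,\frac1{N_i}\sum_u\Ba_u\Bs_{u+l}^\top,\\
AW'^lC'A^\top&=\sum_ir_i^l\,\frac1{N_i}\sum_u\Ba_u\Ba_{u+l}^\top .
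\end{align*}
Fix $l$. At most a fraction $l/M$ of the pairs $(u,u+l)$ cross the end of a copy.
By the law of large numbers, the averages over $u$ converge in $L^1$ to the
expectations in \eqref{eq.proc} as $Q\to\infty$ and then $M\to\infty$. They are
bounded in $L^1$ uniformly in $l$, and $r_i<1$. By \eqref{eq.model},
\eqref{eq.sweep} and dominated convergence, the expectation of
\[
\Delta:=\sum_{l\ge0}\norm{AW'^lV'-W^lV}
+\sum_{l\ge0}\Big\lVert AW'^lC'A^\top-\Re\int z^lYY^*d\mu\Big\rVert
\]
tends to $0$. We can therefore fix a realization with $\Delta$ as small as we wish.

\emph{Step 4: matching the noise.}
Let $\theta=(1+2\Delta(1+\norm W)^2)^{-1/2}$. For every input, the means of
$\theta A\Bx'_t$ and $\Bx_t$ differ by at most
\[
\Delta':=\Delta+(1-\theta)\sum_l\norm{W^lV},
\]
and $\Delta'\to0$ as $\Delta\to0$. Since $C\succeq I$, we have
$\theta^2AC'A^\top\preceq\theta^2(1+\Delta)C\preceq C$. Let
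$K(\Bx')=\theta A\Bx'+\Beta$, where $\Beta$ is an independent centred Gaussian
vector with covariance $C-\theta^2AC'A^\top$. Then $K(\Bx'_t)$ and $\Bx_t$ are
Gaussian with the same covariance $C\succeq I$, so their total variation distance
is at most $\Delta'$.

Now let the model be exact. The noise part of $\Bx_t$ has autocovariances $W^lC$
and spectral density
\[
\Sigma(\zeta)=(I-\zeta W)^{-1}\big((I-\zeta W)^{-1}\big)^*
\succeq(1+\norm W)^{-2}I .
\]
The noise part of $A\Bx'_t$ has autocovariances $AW'^lC'A^\top$, so its spectral
density $\Sigma'$ is uniformly within $2\Delta$ of $\Sigma$. Thus
$\Sigma-\theta^2\Sigma'\succeq0$. Let $\Beta_t$ be an independent stationary
Gaussian sequence with this spectral density; its variance is $O(\Delta)$. The
noise part $\mathbf n_t$ of $\theta A\Bx'_t+\Beta_t$ has the same law, as a
process, as the noise part of $\Bx_t$. We may therefore take
$\Bxi_t:=\mathbf n_t-W\mathbf n_{t-1}$ as the noise of $R$. The two noise parts
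then coincide, and $\norm{\theta A\Bx'_t+\Beta_t-\Bx_t}\le\Delta'$ for all $t$ and
all inputs.
\end{proof}

\begin{corollary}\label{cor.cost}
If $(\mu,G,Y)$ is a spectral model of $R$, and either $m=1$ or $G$ is constant,
then
\[
\kappa(R)E(R)\le\gamma_m\max_j\int\frac{\norm{G\Be_j}^2}{1-|z|^2}\,d\mu .
\]
\end{corollary}

\begin{proof}
In both cases one index $j$ attains the maximum in every $b_i$. Let the mesh of
the radii in Proposition~\ref{prop.cyc} tend to zero.
\end{proof}

\section{Universality of SCR, Twin SCR and Multi-Cycle Reservoirs at the Optimal
Price}\label{sec.A}

All our lower bounds rest on the fact that simulation cannot create Fisher
information.

\begin{lemma}\label{lm.compare}
Along any sequence of reservoirs $R'$ that $\epsilon$-simulate $R$ with
$\epsilon\to0$, we have $\liminf J_{R'}(p)\ge J_R(p)$ for every $p$.
\end{lemma}

\begin{proof}
Since $W$ and $V$ are real, $J_R(p)$ is the sum of its values at the real and
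imaginary parts of the coefficient sequence, and likewise for $R'$. By
homogeneity we may thus assume that the $p_l$ are real with $\norm{p_l}\le1$.
Compare the input $\Bc_{-l}=p_l$ with the zero input. The two laws of $\Bx_0$ are
at total variation distance $\operatorname{erf}\sqrt{J_R(p)/8}$. Markov kernels do
not increase this distance, so
$\operatorname{erf}\sqrt{J_R(p)/8}\le\operatorname{erf}\sqrt{J_{R'}(p)/8}
+2\epsilon$.
\end{proof}

For a Multi-Cycle Reservoir $R'$, let $V_i'$ be the input matrix of the $i$-th
ring and $E_i$ its power, so that $\sum_iE_i=E(R')$. Then
\begin{equation}\label{eq.Jcyc}
J_{R'}(p)=\sum_i(1-r_i^2)\Big\lVert\sum_lr_i^lP_i^lV'_ip_l\Big\rVert^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm.A}]
\emph{Upper bounds.}
First let $\norm W<\lambda$. Choose integers $1=j_1<\dots<j_k$ and put
$j_{k+1}=\infty$. Apply Proposition~\ref{prop.cyc} to the exact model of
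Theorem~\ref{thm.dil}, with the radii $\lambda^{j_i}$. The region with outer radius
$\lambda^{j_i}$ contains the circles of radii $\lambda^j$ with $j_i\le j<j_{i+1}$.
By \eqref{eq.hardy},
\begin{equation}\label{eq.upper}
\kappa_k(R)\le\gamma_m\sum_{i=1}^k\frac{q^{j_i-1}-q^{j_{i+1}-1}}{1-q^{j_i}},
\end{equation}
with pathwise simulation. The right side is continuous in $\lambda$, so the bound
also holds when $\norm W=\lambda$.

For $k=1$ the sum equals $L$. For $j_i=i$ it equals
$\sum_{l<k-1}q^l/S_l+q^{k-1}/(1-q^k)$, which tends to $\mathcal H(\lambda)$ as
$k\to\infty$. Finally, take $j_i=g^{i-1}$ with $g=\lceil L^{1/k}\rceil$. A term
with $i<k$ is at most $(1-q^{j_i(g-1)})/(1-q^{j_i})\le g-1\le L^{1/k}$. The last
term is $Lq^{j_k-1}/S_{j_k-1}\le L/j_k\le L^{1/k}$.

\emph{A family of hard targets.}
Fix $0<\gamma<\pi/2$. There is a real $d\times m$ matrix $\Theta$ with unit
columns such that
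\begin{equation}\label{eq.Theta}
\norm{\Theta\Bs/m}^2\le\frac1{\gamma d}\qquad\text{for all }\Bs\in\{\pm1\}^m .
\end{equation}
This is Grothendieck's example, which we recall. Take independent columns
$\theta_j$, uniform on the unit sphere. Then
$\max_{\Bs}\norm{\Theta\Bs/m}=\max_{\norm\By=1}\frac1m\sum_j
|\langle\By,\theta_j\rangle|$. As $m\to\infty$ this tends to
$c_d=\E|\langle\Be_1,\theta_1\rangle|$, by the law of large numbers and
equicontinuity in $\By$. Moreover $dc_d^2\to2/\pi$ as $d\to\infty$. Note that
\eqref{eq.Theta} holds with $d=m=1$ when $\gamma=1$.

Let $R$ consist of $d$ parallel delay lines of length $\ell$:
\[
W=\lambda F\otimes I_d,\qquad V=\Be_1\otimes\Theta .
\]
Then $E(R)=1$ and $C=\operatorname{diag}(S_0,\dots,S_{\ell-1})\otimes I_d$. Fix
$l<\ell$ and consider the $d$ polynomials $p^{(h)}=z^l\Theta^\top\Be_h/m$. The
matrix $\Theta\Theta^\top/m$ has trace $1$, so
\[
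\sum_hJ_R(p^{(h)})=\frac{q^l}{S_l}\operatorname{tr}
\big((\Theta\Theta^\top/m)^2\big)\ge\frac{q^l}{dS_l}.
\]
For a Multi-Cycle Reservoir, \eqref{eq.Jcyc} and \eqref{eq.Theta}, applied to each
row of $V'$, give
\[
\sum_hJ_{R'}(p^{(h)})\le\frac1{\gamma d}\sum_iE_i(1-r_i^2)r_i^{2l}.
\]
By Lemma~\ref{lm.compare}, every sequence of simulators with $\epsilon\to0$
satisfies
\begin{equation}\label{eq.lower}
\liminf\sum_iE_i(1-r_i^2)r_i^{2l}\ge\gamma\,\frac{q^l}{S_l}\qquad(0\le l<\ell).
\end{equation}

\emph{Any number of rings.}
Summing \eqref{eq.lower} over $l$ gives
$\kappa(R)\ge\gamma\sum_{l<\ell}q^l/S_l$. Let $\ell\to\infty$ and
$\gamma\to\pi/2$.

\emph{One ring.}
Let $\kappa>\sup_R\kappa_1(R)$. For the target above, take simulators of order $1$
and power at most $\kappa$, and pass to a subsequence along which $r_1^2\to x$.
The cases $l=0$ and $l=\ell-1$ of \eqref{eq.lower} give $\kappa(1-x)\ge\gamma$ and
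$\kappa x^{\ell-1}\ge\gamma q^{\ell-1}/L$. Hence
\[
1-\frac\gamma\kappa\ge q\Big(\frac\gamma{\kappa L}\Big)^{1/(\ell-1)} .
\]
Letting $\ell\to\infty$ gives $\kappa\ge\gamma L$. Now let $\gamma\to\pi/2$.

\emph{At most $k$ rings.}
Take $d=m=\gamma=1$, $\ell\ge L$ and $\kappa>\kappa_k(R)$. For integers
$1\le u\le L$ we have $q^{u-1}/S_{u-1}\ge(1-1/L)^{L-1}/u\ge1/(eu)$. By
\eqref{eq.lower}, there is a simulator of order at most $k$ such that each such
$u$ has a ring $i$ with
\[
u(1-r_i^2)r_i^{2(u-1)}\ge\frac1{3\kappa}.
\]
Put $y=u(1-r_i^2)$. Since $r_i^{2(u-1)}\le e^{1-y}$, we get
$ye^{-y}\ge1/(9\kappa)$, and so $1/(9\kappa)\le y\le2\log(9\kappa)$. Every real
number in $[1,L]$ is within a factor $2$ of its integer part. Thus $[1,L]$ is
covered by $k$ intervals whose endpoints have ratio $36\kappa\log(9\kappa)$, and
$36\kappa\log(9\kappa)\ge L^{1/k}$. The stated bound follows if $\kappa\le L$, and
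it is trivial otherwise.
\end{proof}

\begin{remark}
For scalar inputs, \eqref{eq.upper} gives all the upper bounds with $\pi^2/8$ in
place of $\pi/2$. A single ring can be expensive even for two neurons. For
$W=\operatorname{diag}(0,\lambda)$ and $V=(1,1)^\top/\sqrt2$ we have
$J_R(1)\ge1/2$ and $J_R(z^l)\ge q^l/(2L)$, and the one-ring argument gives
$\kappa_1(R)\ge L/2$. Theorems~\ref{thm.B} and~\ref{thm.C} therefore require
several rings.
\end{remark}

\section{Universality with a Price Independent of the Memory Time}\label{sec.n}

At $\lambda=1$ the measure in Theorem~\ref{thm.dil} reaches the unit circle, and
the power it asks for is infinite. We now use the finite dimension of $R$ to cut it
off. Let $B$ be the Blaschke product of degree $n$ whose zeros are the eigenvalues
of $W$, counted with multiplicity. By the Cayley--Hamilton theorem, $B(W)=0$. Write
\[
s:=|B|^2,\qquad\Omega_t:=\{z\in\D:s(z)<t\}\quad(0<t<1).
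\]
Each $\Omega_t$ has compact closure in $\D$. We use the Wirtinger derivatives
$\partial,\db$, for which $\partial\db s=|B'|^2$ and $|\partial s|^2=s|B'|^2$.
Stokes' formula reads $\frac1{2\pi\ii}\oint_\T f\,dz=\int_\D\db f\dA$ for Lipschitz
$f$.

The first lemma says that $\Omega_t$ is small. Its first part is a hyperbolic form
of the classical area--capacity inequality. For the second we use
\citet[Theorem~3.1]{Kulikov}: if $f\in H^2$ has norm $1$, then
\begin{equation}\label{eq.kul}
\tau\{z:(1-|z|^2)|f(z)|^2>y\}\le\max\{1/y-1,0\}\qquad(y>0).
\end{equation}

\begin{lemma}\label{lm.area}
We have $\tau(\Omega_t)\le t^{1/n}/(1-t^{1/n})$. For every $f\in H^2$, scalar or
vector valued,
\[
\int_{\Omega_t}\frac{\norm{f}^2}{1-|z|^2}\dA\le
\norm f_{H^2}^2\log\frac1{1-t^{1/n}} .
\]
\end{lemma}

\begin{proof}
Let $a(x)=\tau\{\log s<x\}$ for $x<0$. For all but finitely many $x$, the level set
$\{\log s=x\}$ is a finite union of smooth curves. On it,
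$\oint|\nabla\log s|\,|dz|=4\pi n$ by the argument principle. The hyperbolic
isoperimetric inequality \citep{Osserman}, the Cauchy--Schwarz inequality and the
coarea formula give, in this order,
\[
4\pi^2a(1+a)\le\Big(\oint\frac{|dz|}{1-|z|^2}\Big)^2
\le4\pi n\oint\frac{|dz|}{(1-|z|^2)^2|\nabla\log s|}=4\pi^2n\,a'(x).
\]
So the negative increasing function $\log(a/(1+a))$ has derivative at least $1/n$.
Integrating from $\log t$ to $0$ shows that $a/(1+a)\le t^{1/n}$ at $x=\log t$,
which is the first claim.

For the second claim we may assume that $f$ is scalar of norm $1$. By
\eqref{eq.kul}, the integral is
\[
\int_{\Omega_t}(1-|z|^2)|f|^2d\tau\le\int_0^1\min\{\tau(\Omega_t),1/y-1\}\,dy
=\log(1+\tau(\Omega_t)).\qedhere
\]
\end{proof}

The second lemma says that little is lost by restricting to $\Omega_t$. It is a
dual, one-variable form of the sharp estimate for minimal $L^2$ integrals on
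sublevel sets of \citet[Proposition~2.1]{Guan}. That estimate is stated for a
condition at one point and we need all the zeros of $B$, so we give a direct proof.

\begin{lemma}\label{lm.ext}
Let $f,g$ be holomorphic near $\overline\D$ with values in $\mathbb C^d$. Suppose
that $\int_\D\langle Bp,g\rangle\dA=0$ for all polynomials $p$. Then
\[
\Big|\int_\D\langle f,g\rangle\dA\Big|^2\le
\frac1t\int_{\Omega_t}\norm f^2\dA\int_\D\norm g^2\dA .
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality it suffices to treat $d=1$. Let $g_1$ be a
primitive of $g$. By Stokes' formula, $\oint_\T pB\bar g_1\,dz=0$ for all
polynomials $p$. Hence the real analytic function $B\bar g_1$ on $\T$ is the
restriction of a function $\Gamma$ holomorphic near $\overline\D$. The function
$w=B\bar g_1-\Gamma$ vanishes on $\T$ and satisfies $\db w=B\bar g$. Since
$\nabla s\ne0$ on $\T$, we can write $w=(1-s)v$ with $v$ smooth on $\overline\D$.

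Put $c=(1-t)/t$ and define Lipschitz functions of $s\in[0,1]$ by
\[
\omega=\min\Big\{\frac c{1-s},\frac1s\Big\},\qquad\chi=s\omega,\qquad
\beta=(1-s)\omega,\qquad\Psi(s)=\int_s^1\beta .
\]
Then $0\le\chi\le1$ and $\chi'\ge0$. Since $\beta$ is nonincreasing,
$0\le\Psi\le(1-s)\beta$. From $\db w=(1-s)\db v-v\,\db s$ we get
\begin{equation}\label{eq.id1}
\chi|g|^2=\omega|\db w|^2=(1-s)\beta|\db v|^2
-2\beta\Re(\bar v\,\db v\,\partial s)+\chi|B'v|^2 .
\end{equation}
The product rule gives
\begin{multline}\label{eq.id2}
\partial(\beta|v|^2\db s)+\db(\Psi\bar v\,\partial v)-\partial(\Psi\bar v\,\db v)\\
=(s\beta)'|B'v|^2+2\beta\Re(\bar v\,\db v\,\partial s)
+\Psi\big(|\partial v|^2-|\db v|^2\big).
\end{multline}
The left side of \eqref{eq.id2} has integral zero, because $\beta(1)=\Psi(1)=0$.
Add \eqref{eq.id1} and \eqref{eq.id2}, integrate, and use
$(s\beta)'+\chi=(1-s)\chi'$. The coefficients of $|\partial v|^2$ and $|\db v|^2$
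are nonnegative, so
\begin{equation}\label{eq.hardyineq}
\int_\D(1-s)\chi'|B'v|^2\dA\le\int_\D\chi|g|^2\dA .
\end{equation}

Next, $f\omega\bar Bw$ vanishes on $\T$, and
$\db(f\omega\bar Bw)=f(\chi\bar g+\chi'\overline{B'}w)$. Therefore
\[
\int_\D f\bar g\dA=\int_\D f\big((1-\chi)\bar g-(1-s)\chi'\overline{B'}v\big)\dA .
\]
By the Cauchy--Schwarz inequality, the squared modulus of this is at most
\[
\int_\D|f|^2\big(1-\chi+(1-s)\chi'\big)\dA\cdot
\int_\D\big((1-\chi)|g|^2+(1-s)\chi'|B'v|^2\big)\dA .
\]
The weight in the first factor equals $1+c=1/t$ for $s<t$ and vanishes for $s>t$.
The second factor is at most $\int_\D|g|^2\dA$ by \eqref{eq.hardyineq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.B}]
\emph{Upper bound.}
Take $G,Y$ from Theorem~\ref{thm.dil} with $\lambda=1$. For a unit vector
$\By\in\mathbb C^n$, let $g=Y^*C^{-1/2}\By$. This function is holomorphic near
$\overline\D$, and $\int\norm g^2\dA=1$ by \eqref{eq.exact}. For $f=\sum_lf_lz^l$
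holomorphic near $\overline\D$ we have $\int Yf\dA=\sum_lW^lDf_l$. Replacing $f$ by
$Bf$ multiplies this by $B(W)=0$, so $g$ satisfies the hypothesis of
Lemma~\ref{lm.ext}. By \eqref{eq.model},
\begin{equation}\label{eq.pair}
\Big\langle C^{-1/2}\sum_lW^lVp_l,\By\Big\rangle=\int_\D\langle Gp,g\rangle\dA .
\end{equation}
Taking the supremum over $\By$ gives
$J_R(p)\le t^{-1}\int_{\Omega_t}\norm{Gp}^2\dA$. Now Lemma~\ref{lm.douglas},
Corollary~\ref{cor.cost}, Lemma~\ref{lm.area} and \eqref{eq.hardy} yield, with
$t=e^{-y}$,
\[
\kappa(R)\le\frac{\pi^2}{8t}\log\frac1{1-t^{1/n}}
\le\frac{\pi^2}8\,e^y\log\Big(1+\frac ny\Big).
\]
Choose $y=1/\log n$.

\emph{Total Fisher memory.}
The sum $\sum_lJ_R(z^l)$ is the squared Hilbert--Schmidt norm of the map
$p\mapsto C^{-1/2}p(W)V$ on $H^2$, and this map vanishes on $BH^2$. Let
$f_1,\dots,f_n$ be an orthonormal basis of $H^2\ominus BH^2$. These functions are
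rational, and the formula for the reproducing kernel of this space gives
$\sum_i|f_i|^2=(1-s)/(1-|z|^2)$. By \eqref{eq.pair},
$J_R(f_i)\le\int\norm{G}^2|f_i|^2\dA$. Since $1-s=\int_0^1\mathbf 1_{\Omega_t}dt$,
Lemma~\ref{lm.area} gives
\[
\sum_lJ_R(z^l)\le\int_\D\frac{(1-s)\norm G^2}{1-|z|^2}\dA
\le E(R)\int_0^1\log\frac1{1-t^{1/n}}\,dt=H_nE(R).
\]
For $(F,\Be_1)$ we have $J_R(z^l)=1/(l+1)$ for $l<n$, so equality holds.

\emph{Lower bound.}
We use a slow delay line tuned to a single frequency, at which a sign pattern cannot
place all its power. Let $\ell=\lfloor n/2\rfloor$, let $F$ be $\ell\times\ell$,
and for $b\in(0,1)$ put
\[
W_0=(bI+F)(I+bF)^{-1},\qquad\phi(z)=\frac{z-b}{1-bz},\qquad
f_l(z)=\frac{\sqrt{1-b^2}}{1-bz}\,\phi(z)^l .
\]
Then $\norm{W_0}\le1$ by von Neumann's inequality, $\rho(W_0)=b$, and
$\phi(W_0)=F$. The $f_l$, $l\ge0$, form an orthonormal basis of $H^2$. The sum
$\sum_lf_l(W_0)f_l(W_0)^*$ does not depend on the orthonormal basis, so the
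covariance associated with $W_0$ is
\[
C_0=f_0(W_0)\operatorname{diag}(1,\dots,\ell)f_0(W_0)^\top .
\]
Hence $\lVert C_0^{-1/2}f_l(W_0)\Be_1\rVert^2=1/(l+1)$ for $l<\ell$.

Let $O$ be the planar rotation by an angle $\vartheta$ with $\vartheta/\pi$
irrational. Take $W=O\otimes W_0$ and $V=\Be_1\otimes\Be_1$, and add an idle neuron
if $n$ is odd. Then $E(R)=1$. Diagonalizing $O$ gives
\[
J_R(p)=\frac12\sum_\pm\big\lVert C_0^{-1/2}p(e^{\pm\ii\vartheta}W_0)\Be_1
\big\rVert^2 .
\]
So the sum of $J_R$ over the $2\ell$ functions $f_l(e^{\pm\ii\vartheta}z)$,
$l<\ell$, is at least $H_\ell$. By \eqref{eq.Jcyc}, the same sum for a Multi-Cycle
Reservoir equals
\begin{equation}\label{eq.test}
\sum_iE_i\sum_\pm\int_\T\psi(r_ie^{\pm\ii\vartheta}\zeta)\,d\nu_i(\zeta),
\qquad\psi:=(1-|z|^2)\sum_{l<\ell}|f_l|^2=1-|\phi|^{2\ell},
\end{equation}
where $\nu_i$ is now the spectral measure of $P_i$ at the unit vector
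$V'_i/\sqrt{E_i}$.

Fix $\delta>0$ and let $D_M(\zeta)=\frac1M\sum_{u=0}^{M-1}\zeta^u$. For any sign
vector $\Bs$, each coordinate of $D_M(e^{\pm\ii\vartheta}P_i)\Bs$ has modulus at
most $\max_\varphi\frac1M\sum_{u<M}|\cos(u\vartheta+\varphi)|$. By equidistribution
this tends to $2/\pi$. Fix $M$ so large that
$\int|D_M(e^{\pm\ii\vartheta}\zeta)|^2d\nu_i\le4/\pi^2+\delta$ for every ring and
every sign pattern.

On a neighbourhood of $\zeta=1$ in $\T$ we have
$\psi(r\zeta)\le1\le|D_M(\zeta)|^2+\delta$. Outside it,
$\psi(r\zeta)\le\ell(1-b^2)/|1-br\zeta|^2\le\delta$ for all $r\in(0,1)$, once $b$
is close enough to $1$. For such $b$, \eqref{eq.test} is at most
$(8/\pi^2+4\delta)E(R')$. Lemma~\ref{lm.compare} gives
$\kappa(R)\ge H_\ell/(8/\pi^2+4\delta)$, and $\delta$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.C}]
For a unit vector $\By\in\mathbb C^n$, let $g(z)=(I-zW^\top)^{-1}C^{-1/2}\By$.
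Then $\norm g_{H^2}=1$ and
\[
\langle f,g\rangle_{H^2}=\Big\langle C^{-1/2}\sum_lW^lf_l,\By\Big\rangle .
\]
In particular, $g$ is orthogonal to all multiples of $B$. So the function
$B\bar z\bar g$ on $\T$ is the restriction of a function $\Gamma$ holomorphic near
$\overline\D$, with $\norm\Gamma_{H^2}=1$. The function $\bar B\min\{1/t,1/s\}$
equals $\bar B$ on $\T$, and its $\db$-derivative is
$t^{-1}\overline{B'}\mathbf 1_{\Omega_t}$. For a polynomial $f$, Stokes' formula
therefore gives
\begin{equation}\label{eq.stokes}
\langle f,g\rangle_{H^2}=\frac1{2\pi\ii}\oint_\T(f^\top\Gamma)\bar B\,dz
=\frac1t\int_{\Omega_t}(f^\top\Gamma)\overline{B'}\dA .
\end{equation}

We estimate $\Gamma$ by Uchiyama's argument \citep[see][]{PTW}. The function
$U=e^s\norm\Gamma^2$ satisfies
\[
\partial\db U=e^s\big(|B'|^2\norm\Gamma^2+\norm{\Gamma'+\Gamma\,\partial s}^2\big)
\ge|B'|^2\norm\Gamma^2 .
\]
By Green's formula,
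\[
\int_\D|B'|^2\norm\Gamma^2(1-|z|^2)\dA\le\int_\D\partial\db U\,\log\frac1{|z|^2}\dA
=\int U\,d\sigma_1-U(0)\le e .
\]
Apply the Cauchy--Schwarz inequality to \eqref{eq.stokes} with $f=Vp$, and take the
supremum over $\By$:
\[
J_R(p)\le\frac e{t^2}\int_{\Omega_t}\frac{\norm{Vp}^2}{1-|z|^2}\dA .
\]
Lemma~\ref{lm.douglas} gives a spectral model with the constant function $G=V$. By
Corollary~\ref{cor.cost} and Lemma~\ref{lm.area},
\[
\kappa(R)\le\frac\pi2\cdot\frac e{t^2}\,\tau(\Omega_t)
\le\frac{\pi e\,n}{2t^2\log(1/t)} .
\]
For $t=e^{-1/2}$ this is $\pi e^2n$.

The lower bound comes from the amplifying delay line of \citet{GHS}. For $W=xF$ and
$V=\Be_1$, we have $J_R(z^l)=x^{2l}/(1+x^2+\dots+x^{2l})$ for $l<n$. This tends to
$1$ as $x\to\infty$. On the other hand, $\sum_lJ_{R'}(z^l)=E(R')$ by
\eqref{eq.Jcyc}. Lemma~\ref{lm.compare} completes the proof.
\end{proof}

\section{Conclusion}

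The universality of cycle reservoirs survives state noise. Whatever a noisy linear
reservoir computes with a static readout, rings with binary input weights compute to
any accuracy, at an input power that does not grow with the accuracy. For contractive
targets the optimal factor splits into $\mathcal H(\lambda)$, for giving up
non-normal couplings, and $\pi/2$, for giving up real input weights. The proof also
identifies ring weights that approach this optimum for all such targets:
$\lambda,\lambda^2,\lambda^3,\dots$, or a geometrically spaced selection of
$\lceil\log L\rceil$ of these powers if a constant factor may be lost.

The results have limits. As in \citet{LFT}, the sign pattern depends on the target
and the number of neurons grows as $\epsilon\to0$; we have not tried to minimize that
number. Noise enters the state and not the readout. Theorems~\ref{thm.B}
and~\ref{thm.C} concern the law of the state at each time, while Theorem~\ref{thm.A}
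also covers trajectories. Finally, a logarithmic gap remains for a fixed number
$k\ge2$ of rings, and we do not know the best constant in Theorem~\ref{thm.C}.

\begin{thebibliography}{99}\small

\bibitem[Appeltant et~al.(2011)]{Appeltant}
L.~Appeltant et al. Information processing using a single dynamical node as complex
system. \emph{Nature Communications}, 2:468, 2011.

\bibitem[Douglas(1966)]{Douglas}
R.~G. Douglas. On majorization, factorization, and range inclusion of operators on
Hilbert space. \emph{Proc. Amer. Math. Soc.}, 17:413--415, 1966.

\bibitem[Fong et~al.(2025)]{FLT}
R.~S. Fong, B.~Li, and P.~Ti\v{n}o. Universality of real minimal complexity
reservoir. In \emph{AAAI}, 2025. arXiv:2408.08071.

\bibitem[Ganguli et~al.(2008)]{GHS}
S.~Ganguli, D.~Huh, and H.~Sompolinsky. Memory traces in dynamical systems.
\emph{Proc. Natl. Acad. Sci. USA}, 105:18970--18975, 2008.

\bibitem[Grigoryeva and Ortega(2018)]{GO}
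L.~Grigoryeva and J.-P. Ortega. Universal discrete-time reservoir computers with
stochastic inputs and linear readouts using non-homogeneous state-affine systems.
\emph{J. Mach. Learn. Res.}, 19(24):1--40, 2018.

\bibitem[Grothendieck(1953)]{Grothendieck}
A.~Grothendieck. R\'esum\'e de la th\'eorie m\'etrique des produits tensoriels
topologiques. \emph{Bol. Soc. Mat. S\~ao Paulo}, 8:1--79, 1953.

\bibitem[Guan(2019)]{Guan}
Q.~Guan. A sharp effectiveness result of Demailly's strong openness conjecture.
\emph{Adv. Math.}, 348:51--80, 2019. arXiv:1709.05880.

\bibitem[Jaeger(2001)]{Jaeger}
H.~Jaeger. The ``echo state'' approach to analysing and training recurrent neural
networks. GMD Report 148, 2001.

\bibitem[Kerg et~al.(2019)]{Kerg}
G.~Kerg et al. Non-normal recurrent neural network (nnRNN): learning long time
dependencies while improving expressivity with transient dynamics. In
\emph{NeurIPS}, 2019. arXiv:1905.12080.

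\bibitem[Kulikov(2022)]{Kulikov}
A.~Kulikov. Functionals with extrema at reproducing kernels. \emph{Geom. Funct.
Anal.}, 32:938--949, 2022. arXiv:2203.12349.

\bibitem[Le~Cam(1964)]{LeCam}
L.~Le~Cam. Sufficiency and approximate sufficiency. \emph{Ann. Math. Statist.},
35:1419--1455, 1964.

\bibitem[Lee(2026)]{Lee}
J.~Lee. Finite-horizon Fisher memory in two-sided power-bounded recurrent systems.
arXiv:2609.39800, 2026.

\bibitem[Li et~al.(2024)]{LFT}
B.~Li, R.~S. Fong, and P.~Ti\v{n}o. Simple cycle reservoirs are universal.
\emph{J. Mach. Learn. Res.}, 25(158):1--28, 2024.

\bibitem[Maass et~al.(2002)]{Maass}
W.~Maass, T.~Natschl\"ager, and H.~Markram. Real-time computing without stable
states. \emph{Neural Computation}, 14:2531--2560, 2002.

\bibitem[Orhan and Pitkow(2020)]{OP}
A.~E. Orhan and X.~Pitkow. Improved memory in recurrent neural networks with
sequential non-normal dynamics. In \emph{ICLR}, 2020. arXiv:1905.13715.

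\bibitem[Osserman(1978)]{Osserman}
R.~Osserman. The isoperimetric inequality. \emph{Bull. Amer. Math. Soc.},
84:1182--1238, 1978.

\bibitem[Petermichl et~al.(2007)]{PTW}
S.~Petermichl, S.~Treil, and B.~D. Wick. Carleson potentials and the reproducing
kernel thesis for embedding theorems. \emph{Illinois J. Math.}, 51:1249--1263, 2007.

\bibitem[Rietz(1974)]{Rietz}
R.~E. Rietz. A proof of the Grothendieck inequality. \emph{Israel J. Math.},
19:271--276, 1974.

\bibitem[Rodan and Ti\v{n}o(2011)]{RT}
A.~Rodan and P.~Ti\v{n}o. Minimum complexity echo state network. \emph{IEEE Trans.
Neural Networks}, 22:131--144, 2011.

\bibitem[Sz.-Nagy and Foias(1970)]{SzNF}
B.~Sz.-Nagy and C.~Foias. \emph{Harmonic Analysis of Operators on Hilbert Space}.
North-Holland, 1970.

\bibitem[White et~al.(2004)]{WLS}
O.~L. White, D.~D. Lee, and H.~Sompolinsky. Short-term memory in orthogonal neural
networks. \emph{Phys. Rev. Lett.}, 92:148102, 2004.

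\end{thebibliography}
\end{document}
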